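# A Large Rashomon Ratio Implies a Sparse Accurate Model in Every Symmetric Hypothesis Space

Claude

*Autonomous unpublished manuscript*

When many models are accurate for a learning problem, must a simple model be accurate too? Semenova, Rudin and Parr proposed this explanation for the success of simple models. They introduced the *Rashomon ratio*, the fraction of a hypothesis space that is nearly optimal. Their guarantees assume that simple models are already spread throughout the space. We remove this assumption for sparsity on binary features. Consider any hypothesis space whose prior is unchanged by permuting and negating features, any bounded loss, and any distribution with independent feature noise. If the Rashomon ratio is at least $e^{-k}$, then a model on $O(k^4)$ features is nearly as accurate as the Rashomon set. The bound does not depend on the dimension or on the complexity of the models. For most noise rates it improves to $O(k)$, which is optimal. The linear bound also holds for arbitrary data when risk is measured under injected noise. A converse shows that the best attainable Rashomon ratio determines the number of features a problem needs, up to a polynomial and a logarithm of the dimension.

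## 1 Introduction

Breiman (2001) observed that a data set often admits many different models of almost the same accuracy. Semenova, Rudin and Parr (2022) turned this into a proposal: the abundance of accurate models should certify that a simple accurate model exists, before anyone searches for it. The proposal has become a central argument for interpretable models in high-stakes decisions (Rudin, 2025).

The general results supporting it assume either that the simple class is a random sample of the complex class, or that every good complex model has a simple model nearby. Under the second assumption, a simple model lies near the optimum whatever the Rashomon ratio may be. The assumption also fails in basic cases. For instance, a majority vote over all features is far from every sparse function.

We ask whether volume itself can force simplicity. Some condition on the hypothesis space is needed, since a space consisting of one complicated model has Rashomon ratio one. We show that it suffices for the space to have *no built-in preference among features or their signs*, together with some feature noise. The models may be trees, ensembles, kernel machines, fully connected networks, or any mixture of these.

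Our contributions are as follows. (i) For every distribution, the models whose risk under injected noise is substantially below that of all $s$-feature models have prior mass $e^{-\Omega(s)}$. (ii) For noisy data, a large Rashomon ratio, as originally defined, implies a sparse accurate model, with bounds polynomial in every parameter. (iii) The empirical Rashomon ratio certifies the same conclusion from a sample whose size does not depend on the hypothesis space. (iv) We prove a converse, and show that the linear rate is optimal and that noise is necessary.

## 2 Related Work

**Rashomon sets:** Coupkova and Boutin (2024) extend the random-sample argument to infinite spaces. Semenova et al. (2023) study how noise enlarges Rashomon ratios. Boner et al. (2024) show that noise acts as a regularizer for trees and linear models. Fox et al. (2026) determine when features can be dropped from linear and additive models, using the position and shape of an ellipsoidal Rashomon set. These guarantees of simplicity use the form of the models. Ours apply to all symmetric spaces.

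**Symmetry and volume:** Ng (2004) and Abbe and Boix-Adserà (2022) derive limits on learning from the symmetries of an algorithm. The latter use the same group as we do, with second-moment bounds for invariant input distributions. We need exponential tail bounds for arbitrary distributions. Buzaglo et al. (2024) show that a narrow teacher network gives accurate networks large prior mass, which is the converse direction. The junta theorem of Friedgut (1998) approximates a given function under a product distribution, whereas our spaces need not contain any function close to a sparse one in that sense.

**Proof techniques:** Lemma 9 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 10 follows entropy under random erasures, as in Samorodnitsky (2016). Isolating a few coordinates of a high-entropy object is the idea of presampling (Unruh, 2007; Coretti et al., 2018). There the observer reads few coordinates, while our models read all of them. Appendix B combines Lindeberg replacement with a discrete form of IMS localization (Simon, 1983). Appendix C borrows projective measurements and query weights from quantum computation (Bennett et al., 1997).

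## 3 Definitions and Notation

Let $(X,Y)$ have an arbitrary distribution with $X\in\{-1,1\}^d$. A model is any function $f$ on $\{-1,1\}^d$. Given a loss $\phi$ with values in $[0,1]$, its true risk is $L(f)=\mathbb E\,\phi(f(X),Y)$. Its empirical risk on $n$ independent examples is $\hat L(f)$.

For a hypothesis space $\mathcal F$ with prior $\mu$, the true Rashomon ratio is
$$R_{ratio}(\mathcal F,\gamma)=\mu\{f: L(f)\le \inf\nolimits_{\mathcal F}L+\gamma\}.$$
The empirical ratio $\hat R_{ratio}(\mathcal F,\theta)$ is defined in the same way from $\hat L$.

A model is *$s$-sparse* if it depends on at most $s$ features. Let $L_s^*$ be the infimum of $L$ over all $s$-sparse models, whether or not they belong to $\mathcal F$.

**Definition (Symmetric hypothesis space).** Let $G$ be the group of $d\times d$ signed permutation matrices. The pair $(\mathcal F,\mu)$ is *symmetric* if $\mu$ is invariant under $f\mapsto f\circ h$ for every $h\in G$.

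Examples include:

- any finite class closed under permuting and negating features, with the uniform prior;
- complete trees with uniformly random splits and i.i.d. leaves, and ensembles of such trees;
- any model $F(Wx)$ in which $W$ has i.i.d. symmetric entries and $F$ is drawn independently of $W$;
- any mixture of symmetric spaces.

Write $x^\rho$ for the vector obtained by replacing each coordinate of $x$, independently with probability $\rho$, by a uniform sign. The *risk under injected noise* is $L_\rho(f)=\mathbb E\,\phi(f(X^\rho),Y)$. The data are *$\rho$-noisy* if $(X,Y)$ is distributed as $(X_0^\rho,Y)$ for some arbitrary pair $(X_0,Y)$.

Throughout, $k\ge1$ and $\rho,\epsilon\in(0,1]$. The letter $C$ denotes an absolute constant that may change between statements.

## 4 Models That Beat Every Sparse Model Are Exponentially Rare

The first theorem makes no assumption on the data. Its proof is in Appendices A–C.

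**Theorem 1 (Volume implies sparsity).** *For every distribution and every symmetric $(\mathcal F,\mu)$,*
$$\mu\{f: L_\rho(f)<L_s^*-\epsilon\}<e^{-k}
\qquad\text{whenever}\qquad
s\ge\min\left\{e^{C/\sqrt\rho}\,\frac{k}{\epsilon^2},\ \frac{Ck^2}{\rho^4\epsilon^4}\right\}.$$

Thus, if an $e^{-k}$ fraction of the space attains risk $\eta$ under a fixed amount of injected noise, then $O(k/\epsilon^2)$ features suffice for risk $\eta+\epsilon$.

To see why, think of $h\in G$ as a wiring of the features to the inputs of a fixed model $f$. A uniformly random wiring conveys nothing about $X$. Restricting to an $e^{-k}$ fraction of wirings supplies about $k$ bits of information. These bits can be spent on placing a few particular features, which a sparse model can read directly. They can also be spent on slightly biasing many features, and a sparse model can reproduce that effect from a random sample of features. The proof shows that every set of wirings decomposes into these two effects, however its constraints interact.

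For models that tolerate a little noise, the theorem applies directly to the ordinary risk.

**Corollary 2 (Tree ensembles on arbitrary data).** *Let $\mathcal F$ be a symmetric space of weighted averages of any number of depth-$D$ trees, with leaf values in $[-1,1]$. Let $\phi$ be 1-Lipschitz in the prediction. If $R_{ratio}(\mathcal F,\gamma)\ge e^{-k}$, then $L_s^*\le\inf_{\mathcal F}L+\gamma+\epsilon$ for $s=Ck^2D^4/\epsilon^8$.*

Since the distribution is arbitrary here, the binary features may be threshold tests on real-valued measurements.

## 5 Rashomon Ratios of Noisy Data Measure the Number of Features Needed

When the data are themselves noisy, no injected noise and no stability assumption are required. The sparse model sees the same noisy features as the complex models. Proofs for this section are in Appendix D.

**Theorem 3 (Existence of a sparse accurate model).** *Let the data be $\rho$-noisy, let $(\mathcal F,\mu)$ be symmetric, and let $s=Ck^4/(\rho^4\epsilon^8)$. Then $\mu\{f:L(f)<L_s^*-\epsilon\}<e^{-k}$. In particular,*
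$$R_{ratio}(\mathcal F,\gamma)\ge e^{-k}\quad\Longrightarrow\quad L_s^*\le\inf\nolimits_{\mathcal F}L+\gamma+\epsilon .$$

**Corollary 4 (A linear bound at most noise rates).** *Fix the law of $(X_0,Y)$, as well as $k$, $\epsilon$ and $\beta\in(0,1)$. For all $\rho$ outside a set of Lebesgue measure at most $\beta$, Theorem 3 holds for every symmetric space with $s=e^{C/\sqrt{\beta\epsilon}}\,k/\epsilon^2$.*

The true ratio cannot be observed. The empirical ratio serves equally well, even when $\mathcal F$ can fit arbitrary labels.

**Corollary 5 (An empirical certificate).** *In the setting of Theorem 3, let $n\ge(k+1+\log(1/\delta))/(2\epsilon^2)$. With probability at least $1-\delta$ over the sample,*
$$\hat R_{ratio}(\mathcal F,\theta)\ge e^{-k}\quad\Longrightarrow\quad L_s^*\le\inf\nolimits_{\mathcal F}\hat L+\theta+2\epsilon .$$

For the converse, suppose that there are finitely many possible predictions. Let $s(\eta)$ be the least number of features with which risk $\eta$ can be attained. Let $k(\eta)$ be the infimum of $-\log\mu\{f:L(f)\le\eta\}$ over all symmetric spaces.

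**Corollary 6 (Volume and sparsity are equivalent).** *For $\rho$-noisy data,*
$$k(\eta)\le s(\eta)\log(2d)\qquad\text{and}\qquad s(\eta+\epsilon)\le \frac{C\,(k(\eta)+1)^4}{\rho^4\epsilon^8}.$$

## 6 What Cannot Be Improved

**Proposition 7 (Sharpness).** *For the 0-1 loss, the following hold.*

1. *For $\rho\le1/2$ and $\epsilon=1/10$, Theorems 1 and 3 require $s=\Omega(k)$.*
2. *Without noise, a symmetric space can have Rashomon ratio $1/2$ at risk zero while $L^*_{d-1}=1/2$.*
3. *Theorem 3 fails if the prior is only assumed invariant under permutations.*

The examples are in Appendix D.

## 7 Conclusion and Implications

For noisy binary features, a large Rashomon ratio is a certificate that a sparse accurate model exists, and the certificate is valid in every symmetric hypothesis space. A black box can substantially outperform all sparse models only if the models that do so form an exponentially small part of its space.

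The results have limits. They bound the number of features, not the description length of the function applied to them, and they give no efficient search procedure. The constants are too large to be informative for data with a few dozen features. We do not know whether the linear bound of Corollary 4 holds at every noise rate.

## Appendix A: Reduction and Three Lemmas

Theorem 1 follows from a statement about one model.

**Proposition 8.** *Let $f$ be any model and let $A\subseteq G$ satisfy $|A|\ge e^{-k}|G|$. For $s$ as in Theorem 1,*
$$L_s^*\le\mathbb E_{h\in A}\,L_\rho(f\circ h)+\epsilon .$$

Indeed, for each $f$, the proposition forces $\{h:L_\rho(f\circ h)<L_s^*-\epsilon\}$ to have density less than $e^{-k}$. If $f\sim\mu$ and $h$ is uniform on $G$, then $f\circ h\sim\mu$. Averaging over $f$ gives Theorem 1.

We prove the proposition by constructing randomized predictors that choose at most $s$ features independently of $(X,Y)$ and read only those. Fixing the randomness shows that such a predictor has risk at least $L_s^*$. When a predictor *gives up*, it makes an arbitrary prediction. It suffices to obtain error $O(\epsilon)$, where $O(\cdot)$ hides absolute constants. We may assume $d>s$, since otherwise all features can be read.

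**Lemma 9 (Random probes).** *Let $S$ be a list of $s_0$ independent uniform indices. Given $(S,X_S)$, draw $X'$ afresh from the conditional law of $X$. Then $\Sigma=\mathbb E(X-X')(X-X')^\top$ satisfies $\|\Sigma\|_{op}\le2d/s_0$ and $\|\Sigma\|_F^2\le4d^2/s_0$.*

*Proof.* The conditional mean is the best estimator in mean square, so
$$v^\top\Sigma v=2\,\mathbb E\operatorname{Var}(\langle v,X\rangle\mid S,X_S)\le2\,\mathbb E\Big(\langle v,X\rangle-\frac d{s_0}\sum_{i\in S}v_iX_i\Big)^2\le\frac{2d}{s_0}\|v\|^2 .$$
The second bound follows because $\operatorname{tr}\Sigma\le2d$. ∎

Norms of functions on a finite group are $L^2$ norms for the uniform probability measure. For $E\subseteq[d]$, let $G_E$ be the group of signed permutations of the coordinates in $E$. Put $(R_g\psi)(h)=\psi(hg)$, and let $P_E$ be the average of $R_g$ over $G_E$. This is an orthogonal projection.

A *signed transposition* of $i\ne j$ exchanges $e_i$ with $e_j$, or $e_i$ with $-e_j$, and fixes the other basis vectors. The set $\mathcal T$ of signed transpositions is closed under conjugation.

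**Lemma 10 (Erasures smooth the wiring).** *Let $\nu=1_A|G|/|A|$. For $E\subseteq[d]$, define*
$$\psi=\sqrt{P_E\nu},\qquad w_i=\|\psi-P_{E\cup\{i\}}\psi\|^2,\qquad W=\sum_iw_i .$$
*For every $r\in(0,1/2]$ there is $t\in[r/2,r]$ such that $\mathbb EW\le2k/r$ when $E$ contains each index independently with probability $t$. Moreover:*

- *(a) $\|\psi-R_g\psi\|^2\le4w_i$ for $g\in G_{E\cup\{i\}}$.*
- *(b) If $E\neq\varnothing$ and $\tau$ is a signed transposition of $i,j$, then $\|\psi-R_\tau\psi\|^2\le18(w_i+w_j)$.*
- *(c) If $E\neq\varnothing$, then $\|\psi-P_I\psi\|^2\le10\sum_{i\in I}w_i$ for every $I\subseteq[d]$.*

*The same statements hold with left multiplication in place of right multiplication.*

*Proof.* Let $H(E)\in[0,k]$ be the relative entropy of the density $P_E\nu$ from the uniform measure. Relative entropy dominates squared Hellinger distance, so
$$H(E)-H(E\cup\{i\})=\mathrm{KL}(P_E\nu\,\|\,P_{E\cup\{i\}}\nu)\ge\big\|\psi-\sqrt{P_{E\cup\{i\}}\nu}\big\|^2\ge w_i .$$
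The last step holds because the second square root is $G_{E\cup\{i\}}$-invariant. Therefore
$$-\frac{d}{dt}\,\mathbb EH(E)=\frac1{1-t}\,\mathbb E\sum_{i\notin E}\big(H(E)-H(E\cup\{i\})\big)\ge\mathbb EW .$$
The mean value theorem on $[r/2,r]$ supplies $t$.

Part (a) is the triangle inequality. It implies (b) if $i$ or $j$ lies in $E$. Otherwise choose $l\in E$ and write $\tau=(i\,l)\,\tau'\,(i\,l)$, where $\tau'$ is a signed transposition of $j,l$. Then $\|\psi-R_\tau\psi\|\le4\sqrt{w_i}+2\sqrt{w_j}$. Averaging with the symmetric bound and squaring gives (b).

For (c), we use the spectral gap of random transpositions (Diaconis and Shahshahani, 1981): every function $F$ on the symmetric group $S_b$ satisfies
$$\operatorname{Var}F\le\frac1{2b}\sum_{i<j}\|F-R_{(i\,j)}F\|^2 .$$
By (b), averaging over permutations of $I$ moves $\psi$ by at most $9\sum_Iw_i$ in squared norm. By (a), averaging over sign changes in $I$ moves it by at most $\sum_Iw_i$. These two projections commute and their product is $P_I$, which proves (c).

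The left version follows by inverting the elements of $A$. ∎

Let $F_y$ denote the multilinear extension of $x\mapsto\phi(f(x),y)$ to $[-1,1]^d$.

**Lemma 11 (Gradient bound).** *If $\|z\|_\infty\le1-r$, then $\sum_j(\partial_jF_y(z))^2\le1/(4r)$.*

*Proof.* Under the product distribution with mean $z$, Bessel's inequality gives $\sum_j(1-z_j^2)(\partial_jF_y(z))^2\le\operatorname{Var}F_y\le1/4$. ∎

## Appendix B: Proof of Proposition 8 with the Linear Bound

Each row $h_j$ of $h$ is a *literal* $\pm e_i$, and the $j$th input of the model is $\langle h_j,X\rangle$. We visit the rows in random order. A row is flagged if its literal is unusually likely given the other rows. In unflagged rows we replace $X$ by $X'$.

The difficulty is that conditioning on one flag can make other rows predictable. We offset this by forgetting the rows that the noise erases.

Set
$$r=\rho/4,\qquad\kappa=\sqrt{r/8},\qquad M=4e^{\pi/(2\kappa)},\qquad s_0=\lceil Mk/(r^6\epsilon^2)\rceil,$$
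and let $\alpha(q)=\min\{\pi/2,\ \kappa\log_+(q/4)\}$. Thus $\alpha(q)=0$ for $q\le4$, and $\alpha(q)=\pi/2$ for $q\ge M$. Take $S,X'$ from Lemma 9, and take $t,E,W$ from the left version of Lemma 10.

**Step 1: The predictor.** Draw $h$ uniformly from $A$. Order the rows outside $E$ uniformly at random, and call the last $m\sim\mathrm{Bin}(d-|E|,r)$ of them *skipped*. Independently *mark* each row with probability $r$. These choices are independent of $h$ and of the data.

A row is *blank* if it is in $E$, skipped, or marked. Rows are nonblank independently with probability $(1-t)(1-r)^2$. Put
$$\zeta=\frac{1-\rho}{(1-t)(1-r)^2}\le1-r .$$
Initially, let $z_j=0$ for blank rows and $z_j=\zeta\langle h_j,X\rangle$ for all others. By multilinearity,
$$\mathbb EF_Y(z)=\mathbb E_{h\in A}L_\rho(f\circ h).\tag{1}$$

Start with $R=[d]\setminus E$ and visit its unskipped rows in order. The *history* consists of $E$, $m$, and the rows already visited, with their marks and flags. Let $p$ be the conditional law of the rows $h_R$ given the history.

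Suppose $j$ is next. Given $h_{R\setminus j}=v$, there are $N=2(d-|R|+1)$ literals on features unused by $v$. Write $\operatorname{avg}$ for the average over these literals, and factor
$$p(v,\ell)=\bar p(v)\,q_v(\ell)/N,\qquad\operatorname{avg}q_v=1 .$$
Take $q_v=1$ if $\bar p(v)=0$. Then proceed as follows.

- If $j$ is marked, remove it from $R$.
- Otherwise flag $j$ with probability $\sin^2\alpha(q_v(h_j))$. If it is not flagged, replace $z_j$ by $\zeta\langle h_j,X'\rangle$.

The flags do not depend on the data. The final $z$ can be generated by reading $X$ on $S$ and on the features of the flagged rows. The predictor rounds $z$ to independent signs with mean $z$ and applies $f$. Its risk is the final value of $\mathbb EF_Y(z)$.

Since $d>s\ge s_0$, Chernoff's bound gives $|E|,m\ge rd/4$ except with probability $O(\epsilon)$. Give up otherwise. In Steps 2 and 3, we condition on such $E$ and $m$.

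**Step 2: Few rows are predictable.** At each visit put $\mathcal H=\sum_v\bar p(v)\operatorname{avg}(\sqrt{q_v}-1)^2$. We claim that
$$\sum_{\text{visits}}\mathbb E\mathcal H\le144\,W/r^2.\tag{2}$$

Let $\mathcal T$ act on the right on lists of literals, and define the potential
$$\Phi(p)=\sum_{\tau\in\mathcal T}\sum_{u}\big(\sqrt{p(u)}-\sqrt{p(u\tau)}\big)^2 .$$
Initially, $\psi^2$ is the density of $h_{[d]\setminus E}$, so $\Phi=\sum_\tau\|\psi-R_\tau\psi\|^2$. Because $\mathcal T$ is closed under conjugation, this sum is unchanged if right multiplication is replaced by left multiplication. Lemma 10(b) therefore gives $\Phi\le36dW$ initially.

At a visit, put
$$\Delta=\sum_{\tau}\sum_v\sqrt{\bar p(v)\bar p(v\tau)}\ \operatorname{avg}_\ell\big(\sqrt{q_v(\ell)}-\sqrt{q_{v\tau}(\ell\tau)}\big)^2 .$$
Expanding the squares shows that $\Phi(p)-\Phi(\bar p)=\Delta$. Thus a marked row lowers the potential by $\Delta$.

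The potential is homogeneous of degree one. For an unmarked row, its expected new value is therefore $\Phi(p\sin^2\alpha)+\Phi(p\cos^2\alpha)$. This exceeds $\Phi(p)$ by
$$\sum_\tau\sum_v\sqrt{\bar p(v)\bar p(v\tau)}\ \operatorname{avg}_\ell\,2\sqrt{qq'}\,\big(1-\cos(\alpha(q)-\alpha(q'))\big),$$
where $q=q_v(\ell)$ and $q'=q_{v\tau}(\ell\tau)$. The logarithmic mean dominates the geometric mean, so for $q,q'>0$,
$$2\sqrt{qq'}\,\big(1-\cos(\alpha(q)-\alpha(q'))\big)\le\kappa^2\sqrt{qq'}\log^2(q/q')\le4\kappa^2(\sqrt q-\sqrt{q'})^2 .$$
The expected change of $\Phi$ at the visit is thus at most $-r\Delta+4\kappa^2\Delta=-r\Delta/2$. Since $\Phi\ge0$, we obtain $\sum\mathbb E\Delta\le72dW/r$.

To compare $\Delta$ with $\mathcal H$, keep only those $\tau$ that act on two features unused by $v$. They fix $v$. For available literals $\ell'\ne\pm\ell$, exactly one of them sends $\ell$ to $\ell'$. Hence
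$$\Delta\ge\sum_v\frac{\bar p(v)}N\sum_{\ell}\sum_{\ell'\ne\pm\ell}\big(\sqrt{q_v(\ell)}-\sqrt{q_v(\ell')}\big)^2\ge(2N-4)\sum_v\bar p(v)\operatorname{Var}\sqrt{q_v}.$$
Here all ordered pairs contribute $2N^2\operatorname{Var}\sqrt{q_v}$, and opposite pairs contribute at most $4N\operatorname{Var}\sqrt{q_v}$.

With $a=\operatorname{avg}\sqrt{q_v}\in[0,1]$, we have $\operatorname{avg}(\sqrt{q_v}-1)^2=2(1-a)\le2\operatorname{Var}\sqrt{q_v}$. Therefore $\Delta\ge(N-2)\mathcal H\ge2|E|\mathcal H\ge rd\,\mathcal H/2$, which proves (2).

**Step 3: The replacements change the risk little.** Consider a visit to an unmarked row $j$. Condition on $(X,Y,S,X')$, the order, all marks, the history, and $h_{R\setminus j}=v$. Rows outside $R$ are blank, so this determines $\partial_jF_Y(z)$. The conditional law of $h_j$ is still $q_v/N$.

The available literals average to zero. The conditional expected change in $F_Y(z)$ is therefore
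$$-\zeta\,\partial_jF_Y(z)\,\langle\xi,X-X'\rangle,\qquad\text{where}\quad\xi=\operatorname{avg}_\ell\,c(\ell)\,\ell,\quad c=q_v\cos^2\alpha(q_v)-1 .$$

If $q_v\le4$, then $c^2\le9(\sqrt{q_v}-1)^2$. If $q_v>4$, then $|c|\le\min(q_v,M)$ and $q_v\le4(\sqrt{q_v}-1)^2$. In both cases $c^2\le4M(\sqrt{q_v}-1)^2$. It follows that
$$\|\xi\|^2\le\frac2N\operatorname{avg}c^2\le\frac{8M}N\operatorname{avg}(\sqrt{q_v}-1)^2 .$$
The vector $\xi$ is independent of $X-X'$, and $N\ge rd/2$. Lemma 9 gives
$$\mathbb E\langle\xi,X-X'\rangle^2\le\frac{32M}{rs_0}\,\mathbb E\mathcal H.\tag{3}$$

To bound the derivative, condition instead on $(X,Y,S,X')$, on $h$, the marks and the history, and on the set $K$ formed by $j$ and the skipped rows. Then $j$ is uniform in $K$. Also, $\partial_jF_Y(z)=\partial_jF_Y(\bar z)$, where $\bar z$ is $z$ with all coordinates in $K$ set to zero. The conditioning determines $\bar z$, so Lemma 11 gives
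$$\mathbb E(\partial_jF_Y(z))^2\le\frac1{4r(m+1)}\le\frac1{r^2d}.\tag{4}$$

There are at most $d$ visits. By Cauchy–Schwarz and (2)–(4), the total change in risk is $O\big(\sqrt{MW/(r^5s_0)}\big)$. Since $\mathbb EW\le2k/r$, its average over $E$ and $m$ is $O(\epsilon)$.

**Step 4: Counting features.** A flag requires $q_v(h_j)>4$, so each visit produces one with probability at most $4\mathbb E\mathcal H$. By (2), the expected number of flags is $O(k/r^3)$. Give up if there are more than $k/(r^3\epsilon)$, which has probability $O(\epsilon)$.

The predictor now reads at most $s_0+k/(r^3\epsilon)\le e^{C/\sqrt\rho}k/\epsilon^2$ features. Its risk exceeds (1) by $O(\epsilon)$. ∎

## Appendix C: Proof of Proposition 8 with the Polynomial Bound

The factor $e^{C/\sqrt\rho}$ came from the disturbance caused by flags. We now avoid it by defining flags through orthogonal projections of $\psi$.

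Set $r=\rho/2$ and $b=\lceil16k/(r\epsilon)^2\rceil$. We will read at most $3b^2$ features, so assume $d>3b^2$. Take $S,X'$ from Lemma 9 with $s_0=b^2$. Take $t,E,\psi,W$ from the right version of Lemma 10. Give up if $E=\varnothing$, which has probability at most $e^{-rd/2}\le\epsilon$.

Let $x=X^r$ and $x'=(X')^r$, with independent noise, and put $\Gamma=\mathbb E(x-x')(x-x')^\top$. Its diagonal entries are at most 4, and its other entries are those of $(1-r)^2\Sigma$.

If $h$ has density $\psi^2$, then $hx$ is obtained by rerandomizing $x$ on $E$ and applying a uniform element of $A$. Noise commutes with $G$, and $(1-r)(1-t)\ge1-\rho$. It therefore suffices to simulate $hx$, given $x$ and $E$, with expected total variation error $O(\epsilon)$. We can then add the remaining noise and apply $f$.

Independently of everything else, partition $[d]$ uniformly into blocks $I$ of size $b$ and a remainder $I_0$ of size less than $b$. Fix left coset representatives $c$ of $\prod_IG_I$ in $G$. Writing $h=c\prod_Ig_I$ identifies $L^2(G)$ with
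$$L^2(\text{cosets})\otimes\bigotimes_IL^2(G_I).$$

**Step 1: A reflection in each block.** Write $(gx)_j=a_jx_{\sigma(j)}$ for $g=(a,\sigma)\in G_I$. For $T\subseteq I$, let $\mathcal V_T$ consist of the functions $v(\sigma)\prod_{j\in T}a_j$. These spaces form an orthogonal decomposition of $L^2(G_I)$. The space $\mathcal V_T$ contains the unit vectors
$$\chi_T(g)=\prod_{j\in T}(gx)_j,\qquad\chi'_T(g)=\prod_{j\in T}(gx')_j .$$

Let $\Pi_I$ project onto the span of the differences $D_T=\chi_T-\chi_T'$, and put $U_I=1-2\Pi_I$. This reflection exchanges $\chi_T$ and $\chi_T'$ for every $T$. Hence it exchanges $F(gx_I)$ and $F(gx'_I)$ for every function $F$.

Let $n_i$ be the projection onto functions that are odd under right multiplication by the $i$th sign change. The operator $n_I=\sum_{i\in I}n_i$ acts on $\mathcal V_T$ as multiplication by $|T|$. Writing $\Gamma_I$ for the principal submatrix on $I$, we claim that
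$$\mathbb E_{x,x'}\Pi_I\preceq\lambda_In_I^2,\qquad\lambda_I=\frac{4\|\Gamma_I\|_{op}+32}{rb}.\tag{5}$$

Both sides preserve each $\mathcal V_T$, so fix $T$ and put $m=|T|$. The claim is immediate if $m=0$ or $m>rb/8$. Assume $1\le m\le rb/8$.

Given $X,X'$, the signs $x_ix_i'$ are independent and take each value with probability at least $r/2$. Thus each value occurs at least $rb/4$ times in $I$, except with probability $2e^{-rb/16}\le32/(rb)$. On this event, condition on $\sigma$ at all but one element of $T$. The last factor of $\prod_{j\in T}x_{\sigma(j)}x'_{\sigma(j)}$ takes each sign with probability at least $r/8$. Hence $\|D_T\|^2\ge r/2$.

Now let $F=v(\sigma)\prod_{j\in T}a_j$ be a fixed unit vector. Telescoping writes $\langle D_T,F\rangle$ as a sum of $m$ terms
$$\mathbb E_\sigma\big[v(\sigma)\,(x-x')_{\sigma(j)}\,\omega_j\big],\qquad j\in T,$$
where the sign $\omega_j$ depends on $\sigma$ only through $\sigma|_{T\setminus j}$. Condition on this restriction, and let $\bar v(i)$ be the conditional mean of $v$ given also $\sigma(j)=i$. Up to sign, the conditional expectation is
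$$\frac1{b-m+1}\sum_i\bar v(i)(x-x')_i,$$
where $i$ runs over the unused indices. Its mean square over $x,x'$ is at most $\|\Gamma_I\|_{op}\sum_i\bar v(i)^2/(b-m+1)^2$. Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E\langle D_T,F\rangle^2\le\frac{m^2\|\Gamma_I\|_{op}}{b-m+1}\le\frac{2m^2\|\Gamma_I\|_{op}}b .$$
Dividing by $r/2$ and adding the exceptional probability proves (5).

**Step 2: The reflections barely move $\psi$.** Let $U=\bigotimes_IU_I$. The projections $n_i$ commute, so there is an orthogonal decomposition $\psi=\sum_{B\subseteq[d]}\psi^B$, where $n_i\psi^B=1_{i\in B}\psi^B$. Lemma 10(a) gives $\sum_B|B|\,\|\psi^B\|^2\le W$. Thus $\psi_0=\sum_{|B|\le b}\psi^B$ satisfies $\|\psi-\psi_0\|^2\le W/b$.

The projections $\Pi_I$ commute, and $U$ is the identity on their common kernel. By (5),
$$\mathbb E_{x,x'}\|U\psi_0-\psi_0\|^2\le4\sum_I\mathbb E_{x,x'}\langle\psi_0,\Pi_I\psi_0\rangle\le4\sum_{|B|\le b}\|\psi^B\|^2\sum_I\lambda_I|B\cap I|^2.\tag{6}$$

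We average this over the partition. Condition on $i$ and $j$, possibly equal, lying in a common block $I$. Then $I'=I\setminus\{i,j\}$ is a uniform subset of the other indices. By Lemma 9, the off-diagonal part of $\Gamma_{I'}$ has expected squared Frobenius norm at most $(b/d)^2\cdot4d^2/b^2=4$. Since $\Gamma$ is positive semidefinite,
$$\mathbb E\|\Gamma_I\|_{op}\le\|\Gamma_{\{i,j\}}\|_{op}+\mathbb E\|\Gamma_{I'}\|_{op}\le8+4+2 .$$
The conditional mean of $\lambda_I$ is therefore $O(1/(rb))$.

Distinct indices share a block with probability at most $b/d$. For $|B|\le b$, the inner sum in (6) thus has mean $O\big((|B|+|B|^2b/d)/(rb)\big)=O(|B|/(rb))$. Adding the truncation error and averaging over $E$ yields
$$\mathbb E\|U\psi-\psi\|^2=O\big(\mathbb EW/(rb)\big)=O(\epsilon^2).$$

By Cauchy–Schwarz, the densities $(U\psi)^2$ and $\psi^2$ are within total variation distance $\|U\psi-\psi\|$. It remains to simulate $hx$ for $h\sim(U\psi)^2$.

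**Step 3: An exact simulation from few features.** Any family of mutually orthogonal projections summing to the identity defines a probability distribution, in which the projection $Q$ has probability $\|Q\psi\|^2$. We use two such families. Let $Q_I$ and $Q_I'$ project onto the functions of $gx_I$ and of $gx_I'$, respectively. Then $U_IQ_IU_I=Q_I'$.

For the first family, take all tensor products of
$$P_I,\qquad Q_I'-P_I,\qquad1-Q_I' .$$
These are mutually orthogonal because $P_I$ projects onto the constants. In a sample from the resulting distribution, let $J$ be the set of blocks of the third type. Let $J^+\supseteq J$ be the set of blocks of the second or third type.

The law of $J^+$ involves only $P_I$ and $1-P_I$, so it does not depend on $x$ or $x'$. By Lemma 10(c), $\mathbb E|J^+|=\sum_I\|\psi-P_I\psi\|^2\le10W$.

For the second family, let $M_{I,z}$ be multiplication by the indicator of $gx_I=z$. It commutes with $Q_I$. In each block take
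$$U_IM_{I,z}Q_IU_I\qquad\text{and}\qquad U_IM_{I,z}(1-Q_I)U_I,\qquad z\in\{-1,1\}^I .$$
Tensor these over the blocks, together with the indicators of the cosets. This defines a law for $(J,c,(z_I)_I)$, where $J$ is now the set of blocks using the second kind of projection. It has three properties.

1. Summing the two kinds over $z$ gives $Q_I'$ and $1-Q_I'$. So $J$ has the same law as in the first family.
2. The first kind projects onto the line spanned by the indicator of $gx'_I=z$. So the probability of $(J,c,(z_I)_I)$ depends on $x$ only through the blocks in $J$.
3. The two kinds add to $U_IM_{I,z}U_I$. So $(c,(z_I)_I)$ has the law of $(c,(g_Ix_I)_I)$ under $h\sim(U\psi)^2$.

The predictor first draws $S$, $E$, the partition and $J^+$, all independently of the data. It gives up if $|J^+|>b$, which has probability at most $20k/(rb)=O(\epsilon)$. Otherwise it reads $X$ on $S$, on $I_0$ and on the blocks in $J^+$. This is at most $3b^2=O(k^2/(\rho\epsilon)^4)$ features.

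It then generates $x'$, and generates $x$ on the features it has read. It draws $J$ from its conditional law given $J^+$ in the first family. It draws $(c,(z_I)_I)$ from its conditional law given $J$ in the second family, which is possible by property 2 because $J\subseteq J^+$.

Finally, it applies $c$ to the vector with parts $z_I$ and $x_{I_0}$. By properties 1 and 3, the procedure without the option of giving up produces exactly the law of $hx$ for $h\sim(U\psi)^2$. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 2.** Noise touches the path of a given tree with probability at most $\rho D$. Hence $L_\rho(f)\le L(f)+2\rho D$. Apply the polynomial bound of Theorem 1 with $\rho=\epsilon/(4D)$ and accuracy $\epsilon/2$. ∎

**Proof of Theorem 3.** Fix $f$ and a set $A\subseteq G$ of density at least $e^{-k}$. We first show that, for every $\rho'\in(0,1]$,
$$\mathbb E_{h\in A}L_{\rho'}(f\circ h)\le\mathbb E_{h\in A}L(f\circ h)+3\rho'\sqrt k/\rho.\tag{7}$$

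Apply the left version of Lemma 10 with $r=\rho/2$. Put $\Psi(\zeta)=\mathbb E\,F_Y(\zeta hX_0)$, where $h$ has density $\psi^2$ given $E$. By multilinearity, the two average risks in (7) are $\Psi((1-\rho')\zeta_0)$ and $\Psi(\zeta_0)$, where
$$\zeta_0=(1-\rho)/(1-t)\le1-\rho/2 .$$

For $0\le\zeta\le\zeta_0$, we have $\Psi'(\zeta)=\mathbb E\sum_jK_j(h)$, with $K_j(h)=\langle h_j,X_0\rangle\,\partial_jF_Y(\zeta hX_0)$. Negating row $j$ of $h$ negates $K_j$. Fix $E,X_0,Y$, and let $\psi_j$ be $\psi$ composed with this negation. By Lemma 10(a),
$$|\langle\psi^2,K_j\rangle|=\tfrac12|\langle\psi^2-\psi_j^2,K_j\rangle|\le\|\psi-\psi_j\|\,\|\psi K_j\|\le2\sqrt{w_j}\,\|\psi K_j\| .$$
Lemma 11 gives $\sum_jK_j^2\le1/(2\rho)$ pointwise. Hence $|\Psi'(\zeta)|\le\mathbb E\sqrt{2W/\rho}\le\sqrt{8k}/\rho$, which proves (7).

Now apply the polynomial bound of Proposition 8 with noise rate $\rho'=\rho\epsilon/(6\sqrt k)$ and accuracy $\epsilon/2$. Together with (7), it gives
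$$L_s^*\le\mathbb E_{h\in A}L(f\circ h)+\epsilon\qquad\text{for }s=Ck^4/(\rho^4\epsilon^8).$$
The reduction in Appendix A gives the tail bound. A Rashomon set of mass at least $e^{-k}$ must then contain a model with $L(f)\ge L_s^*-\epsilon$. ∎

**Proof of Corollary 4.** Let $a=\beta\epsilon/3$, and let $\Lambda(\rho)$ be the value of $L_s^*$ for $(X_0^\rho,Y)$. A predictor can add noise itself, so $\Lambda$ is nondecreasing, with values in $[0,1]$. Therefore
$$\int_a^1\big(\Lambda(\rho)-\Lambda(\rho-a)\big)\,d\rho\le a .$$
Outside a set of measure at most $a+2a/\epsilon\le\beta$, we thus have $\rho>a$ and $\Lambda(\rho)\le\Lambda(\rho-a)+\epsilon/2$.

For such $\rho$, apply the linear bound of Theorem 1 to $(X_0^{\rho-a},Y)$, with accuracy $\epsilon/2$ and injected noise rate $a/(1-\rho+a)\ge a$. The combined noise rate is exactly $\rho$. ∎

**Proof of Corollary 5.** By Theorem 3 with $k+1$ in place of $k$, the models with $L(f)<L_s^*-\epsilon$ have mass less than $e^{-k-1}$. By Hoeffding's inequality, the models with $L(f)>\hat L(f)+\epsilon$ have expected mass at most $e^{-2n\epsilon^2}$. By Markov's inequality, their mass is at most $e^{-k-1}$ with probability at least $1-\delta$. An empirical Rashomon set of mass at least $e^{-k}$ then contains a model in neither set. ∎

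**Proof of Corollary 6.** Let $f$ be $s$-sparse with $L(f)\le\eta$. The law of $f\circ h$ for uniform $h\in G$ is symmetric. With probability at least $(2d)^{-s}$, the relevant rows of $h$ agree with those of the identity, and then $f\circ h=f$. This proves the first inequality. The second is Theorem 3 with $k=k(\eta)+1$. ∎

**Proof of Proposition 7.**

1. Let $k\ge65$ be odd and let $d\ge k$. Let $Y$ be a uniform sign. Given $Y$, let the $X_i$ be independent with mean $aY$, where $a=4/\sqrt k\le1/2$. These data are $\rho$-noisy for every $\rho\le1/2$.

   Take the uniform prior on majority votes of $k$ literals on distinct features. With prior probability $2^{-k}$ all the literals are positive. For such a vote, Hoeffding's inequality bounds both $L$ and $L_\rho$ by $e^{-ka^2/8}=e^{-2}<0.14$.

   On any $s$ features, the two class-conditional laws have Hellinger affinity $(1-a^2)^{s/2}$, and hence total variation distance at most $a\sqrt s$. Thus $L_s^*\ge1/4$ for $s\le k/64$.

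2. Let $X$ be uniform and $Y=\prod_iX_i$. The two models $\pm\prod_ix_i$ form a symmetric space, and one of them has risk zero. Any $d-1$ features are jointly independent of $Y$.

3. Fix $\rho<1$. Let $d$ be odd, let $X_0$ be uniform, and put $Y=\operatorname{Maj}(X_0)$ and $X=X_0^\rho$. The space $\{\operatorname{Maj}\}$ is permutation invariant and has Rashomon ratio one. By the central limit theorem, as $d\to\infty$ its risk tends to $\arccos(1-\rho)/\pi<1/2$, while $L_s^*\to1/2$ for every fixed $s$. ∎
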